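\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OPT}{OPT}

\title[How much does blind parallelism lose?]{Blind Parallel Exploration is Nearly Optimal:\\ the Competitive Ratio is $(\log k)^{3/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A population that can add or withdraw rule tables, but cannot redesign them, explores an unknown tree by local moves. We ask how much of the speedup available to $k$ parallel agents can be realised without knowing the tree. This is the collective tree exploration problem of Fraigniaud, G\k{a}sieniec, Kowalski and Pelc. The best bounds known to us on its competitive ratio were $O(\sqrt k)$ and $\Omega(\log k/\log\log k)$. We give a deterministic strategy that explores every tree with $n$ vertices and depth $D$ in time $O(n/k+D\log^{3/2}k)$, and so has ratio $O(\log^{3/2}k)$. We also prove that every deterministic strategy has ratio $\Omega((\log k/\log\log k)^{3/2})$. The optimal deterministic ratio is therefore $(\log k)^{3/2+o(1)}$. As a consequence, when agents are cheap and the tree is wide enough, a blind parallel strategy is evolutionarily stable against all much less parallel rivals, even those that know the tree.
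\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Living systems search in parallel, and they do so without a map. Mondal and Ghosh \cite{mg} asked why parallel organisation should prevail when no designer is available. They modelled a learner as a growing collection of rule tables which cannot be modified, and argued that parallel learners are evolutionarily stable.

Their argument rests on a sequential learner getting trapped in a table that never halts. A sequential machine that interleaves its tables escapes the trap. A lasting advantage of parallelism must therefore be an advantage in time. For a fixed number of tape heads the on-line advantage has recently been determined \cite{ok}. For a population there is another difficulty. The agents do not know where the work lies, and an agent that has gone the wrong way needs time to come back. This leads to the question:

\emph{How much of the speedup that a designer could obtain from $k$ agents can be obtained blindly?}

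On trees this is the \emph{collective tree exploration} problem \cite{fgkp}. The loss is measured by the competitive ratio, which compares the time of a blind strategy with that of the best schedule for a known tree. The latter is of order $n/k+D$ for $n$ vertices and depth $D$.

One line of work has looked for good strategies. Fraigniaud, G\k{a}sieniec, Kowalski and Pelc \cite{fgkp} obtained the ratio $O(k/\log k)$. Cosson \cite{c24} improved it to $k/\exp(\Omega(\sqrt{\log k}))$. Cosson and Massouli\'e \cite{cm} obtained time $2n/k+O(kD)$, and from it the ratio $O(\sqrt k)$. Time $2n/k+O(D^2\log k)$ is also possible \cite{cmv}, as is a ratio $n^{o(1)}$ that depends on the tree \cite{os}.

Another line has looked for obstacles. Dynia, \L{}opusza\'nski and Schindelhauer \cite{dls} proved the lower bound $\Omega(\log k/\log\log k)$. For a harder model, in which an adversary decides which agent moves, Cosson \cite{c25} proved $\Omega(\log^2k)$. To our knowledge the gap between $\log k/\log\log k$ and $\sqrt k$ has remained open in the original model.

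In this paper we improve both sides. We show that the optimal deterministic ratio $\rho(k)$ satisfies
\[
\Omega\Big(\Big(\frac{\log k}{\log\log k}\Big)^{3/2}\Big)\;\le\;\rho(k)\;\le\;O\big(\log^{3/2}k\big).
\]

Several tools are borrowed. Agents that explore greedily while walking to assigned targets come from \cite{c24,cm}. Our allocation is an entropy maximiser on a layered tree, as in Bai, Coester and Cosson \cite{bcc} (see also \cite{cl}), tilted by exponential weights \cite{fs}. Lazy rounding of a fractional allocation appears in \cite{cm2}. The new step is to reward the branches that are held up, and to do so only when few agents are moving. The lower bound lets random fluctuations decide between two branches at every scale, an idea of Bubeck, Coester and Rabani \cite{bcr}. We combine the scales through a threshold rule.

Section \ref{learning} states the model. Section \ref{models} constructs the parallel learner. Section \ref{comparison} proves the two bounds, Theorems \ref{upper} and \ref{lower}. Section \ref{evo} draws the evolutionary consequence.

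\section{Learning as Exploration}\label{learning}

Think of a design as the sequence of rule tables added so far. An agent can add one of the tables available to its present design, or withdraw the last one. The designs form a tree, and the absence of redesign means that an agent cannot jump across it.

Throughout, $\T$ is a finite rooted tree with $n\ge2$ vertices and depth $D$, and $\T_v$ is the subtree rooted at $v$. The rules below are those of \cite{fgkp} with complete communication.

\begin{axiom}\label{rules}
\textbf{Rules of Blind Exploration.}
\begin{enumerate}
\item There are $k\ge2$ agents, initially at the root. In one step each agent crosses one edge or stays. Agents may share vertices and edges.
\item The edges at a vertex become known when it is first visited. Nothing else about $\T$ is given, not even $n$ or $D$.
\item The agents share all they know, and computation is free.
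\item The exploration ends when every vertex has been visited and all agents are back at the root.
\end{enumerate}
\end{axiom}

An edge from a visited vertex to an unvisited child is called \emph{open}.

\begin{definition}\label{ratio}
\textbf{Competitive Ratio.}

Let $\OPT(\T)$ be the least time in which $k$ agents that know $\T$ can explore it. The competitive ratio of a strategy is the supremum over $\T$ of its time divided by $\OPT(\T)$. The infimum over deterministic strategies is $\rho(k)$.
\end{definition}

We use the standard estimates
\begin{equation}\label{opt}
\max\{n/k,\,2D\}\;\le\;\OPT(\T)\;\le\;2n/k+3D .
\end{equation}
For the first, every edge is crossed twice, $2(n-1)\ge n$, and some agent visits a deepest vertex. For the second, cut a depth-first tour into $k$ nearly equal pieces and send one agent to each.

\section{A Parallel Model of the Learner}\label{models}

The learner keeps a record of its frontier, called a plan. The plan determines a fractional allocation of the agents, which is then rounded. We describe these parts in turn. Put
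\[
L=\lceil\ln 2k\rceil\ge2,\qquad \beta=4L .
\]

\begin{definition}\label{plan}
\textbf{Plan.}

A plan is a rooted tree with at most $2k$ leaves, all at the same depth, and a real score $r(\ell)$ at each leaf. Let $h(v)$ be the height of a node $v$ above the leaves. Put $F(\ell)=r(\ell)$ at the leaves. For an internal node $v$ with children $c$, put
\[
F(v)=h(v)\ln\sum_c e^{F(c)/h(v)},\qquad p(c)=e^{(F(c)-F(v))/h(v)} .
\]
The mass $x$ is given by $x(\mathrm{root})=1$ and $x(c)=x(v)p(c)$. The value of the plan is $\Phi=F(\mathrm{root})$.
\end{definition}

The masses at each depth form a probability distribution. Since $F(v)\ge F(c)$, the value is at least every score. Adding a constant to all scores below $v$ adds that constant to $F(v)$ and leaves the numbers $p$ below $v$ unchanged.

The \emph{cost} of changing a plan with masses $x$ into one with masses $x'$ is $\sum_u|x(u)-x'(u)|$. The sum runs over all nodes, and absent nodes have mass zero.

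\begin{lemma}\label{speed}
\textbf{Speed of the Masses.}

Fix the tree of a plan and $\sigma\in\{0,1\}$. Let the values $F(\ell)$ at the leaves depend smoothly on $s\in[0,1]$, and replace $h(v)$ by $h(v)+\sigma s$ in the formulas for $F$ and $p$. Draw a leaf $\ell$ with probability $x(\ell)$ and put $Y=\dot F(\ell)+\sigma\ln(1/x(\ell))$, where the dot denotes $d/ds$. Then
\[
\dot\Phi=\Ex Y,\qquad \sum_u|\dot x(u)|\le\sqrt{2L\Var Y}.
\]
\end{lemma}

\begin{proof}
Put $g(u)=\dot F(u)+\sigma\ln(1/x(u))$ for every node $u$. Differentiation gives
\[
\dot F(v)=\sum_c p(c)\Big(\dot F(c)+\sigma\ln\frac1{p(c)}\Big),\qquad
\dot p(c)=p(c)\,\frac{g(c)-g(v)}{h(v)+\sigma s}.
\]
The first identity says that $g(v)=\sum_cp(c)g(c)$. So $g$ is a martingale along the path to the random leaf, starting at $\dot\Phi$ and ending at $Y$. Hence $\dot\Phi=\Ex Y$. Writing $c\ne c'$ for ordered pairs of distinct children of $v$, orthogonality of the increments gives
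\begin{equation}\label{var}
\sum_vx(v)\sum_{c\ne c'}p(c)p(c')\,(g(c)-g(c'))^2=2\Var Y .
\end{equation}
By $1-p\le\ln(1/p)$ and the chain rule for entropy,
\begin{equation}\label{ent}
\sum_vx(v)\sum_{c\ne c'}p(c)p(c')\le\sum_vx(v)\sum_cp(c)\ln\frac1{p(c)}=\sum_\ell x(\ell)\ln\frac1{x(\ell)}\le L .
\end{equation}

Each $x(u)$ is a product of numbers $p$. The subtree of a child $c$ of $v$ has $h(v)$ levels, and on each of them the ratios $x(u)/x(c)$ sum to one. The product rule therefore gives
\[
\sum_u|\dot x(u)|\le\sum_vx(v)h(v)\sum_c|\dot p(c)|\le\sum_vx(v)\sum_{c\ne c'}p(c)p(c')\,|g(c)-g(c')| .
\]
Now apply the Cauchy--Schwarz inequality with \eqref{var} and \eqref{ent}.
\end{proof}

\begin{definition}\label{ops}
\textbf{Operations on a Plan.}
\begin{enumerate}
\item \emph{Reward} a set $U$ of leaves: add $1$ to their scores.
\item \emph{Extend}: give each leaf $\ell$ some number $\nu(\ell)\ge1$ of children, each with score $r(\ell)$, where $\sum_\ell\nu(\ell)\le2k$.
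\item \emph{Prune} a leaf $\ell$ which is not the only leaf. Let $a$ be its lowest ancestor with at least two children, and let $c$ be the child of $a$ towards $\ell$. Remove the $h(a)$ nodes from $c$ to $\ell$. Add $-h(a)\ln(1-p(c))$ to the scores of the remaining leaves below $a$.
\end{enumerate}
\end{definition}

No operation lowers a score.

\begin{lemma}\label{costs}
\textbf{Effect of the Operations.}
\begin{enumerate}
\item A reward raises $\Phi$ by at most $2x(U)$, where $x(U)$ is the mass of $U$ before the reward. It costs at most $\sqrt L$.
\item An extension raises $\Phi$ by at most $L$. It costs at most $4L^{3/2}$.
\item Pruning $\ell$ preserves $\Phi$. It costs $2x(\ell)$ per node removed.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\Delta(u)$ be the increase of $F(u)$. As $h(v)\ge1$, Jensen's inequality gives
\[
e^{\Delta(v)}=\Big(\sum_cp(c)e^{\Delta(c)/h(v)}\Big)^{h(v)}\le\sum_cp(c)e^{\Delta(c)} .
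\]
By induction $e^{\Delta(\mathrm{root})}\le1+(e-1)x(U)\le e^{2x(U)}$. For the cost, raise the scores in $U$ continuously and use Lemma \ref{speed} with $\sigma=0$. Here $Y\in\{0,1\}$, so $\Var Y\le1/4$.

(2) Use Lemma \ref{speed} on the old tree, with $\sigma=1$ and $F(\ell)=r(\ell)+s\ln\nu(\ell)$. At $s=1$ the values and masses are those of the old nodes in the extended plan. Here $Y=\ln(\nu(\ell)/x(\ell))\ge0$, and
\[
\Ex e^Y=\sum_\ell\nu(\ell)\le e^L .
\]
Hence $\Ex Y\le L$ and $\Pr(Y>L+z)\le e^{-z}$. It follows that $\sqrt{\Ex Y^2}\le L+\sqrt2\le2L$. The old nodes contribute at most $2\sqrt2\,L^{3/2}$ to the cost, and the new leaves contribute $1$.

(3) The added constant restores $F(a)$. So $\Phi$ and all masses not strictly below $a$ are unchanged. On each of the $h(a)$ levels below $a$, one node of mass $x(\ell)$ disappears and the others gain $x(\ell)$ in total.
\end{proof}

Next we turn masses into whole numbers. Rounding to the nearest integer would make agents travel far in response to tiny changes, so we round lazily. Put
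\[
f(m)=\max\{0,\,m-2\sqrt m\}\qquad(m\ge0).
\]
This function is nondecreasing and $1$-Lipschitz, and it vanishes for $m\le4$.

\begin{definition}\label{round}
\textbf{Counts.}

The root has count $y=k$. Every other node $u$ has an integer count $y(u)$, which is $0$ when the node is created. To update the counts, put $f_u=f(kx(u))$ and replace $y(u)$ by
\begin{equation}\label{clip}
\min\big\{\lfloor f_u\rfloor,\ \max\{y(u),\,\lfloor f_u\rfloor-1\}\big\}.
\end{equation}
\end{definition}

After an update $y(u)\ge0$ and $f_u-2<y(u)\le f_u$ at every non-root node. In particular removed nodes have count zero.

\begin{lemma}\label{rounding}
\textbf{Properties of the Counts.}

Start from a one-node plan, and apply any sequence of operations and updates.
\begin{enumerate}
\item After each update, $y(v)\ge\sum_cy(c)$ for every internal node $v$.
\item After each update, $kx(\ell)\le2y(\ell)+8$ for every leaf $\ell$.
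\item The sum of all absolute changes of counts is at most $k$ times the total cost of the operations, plus the number of nodes created.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) At the root this follows from $y(c)\le kx(c)$. For another node $v$ we use induction on the updates. There is nothing to prove if no child has a positive new count. Suppose exactly one child $c$ has. Before the update $y(c)\le y(v)$, and also $f_c\le f_v$. Since \eqref{clip} is nondecreasing in both arguments, the inequality persists.

Suppose that $c_1,\dots,c_q$ are the children with positive new counts, and $q\ge2$. Then $m_i=kx(c_i)>4$. The expression $\sqrt a+\sqrt b-\sqrt{a+b}$ increases in $a$ and $b$, and exceeds $1$ at $a=b=4$. Together with subadditivity of the square root this gives $\sum_i\sqrt{m_i}>1+\sqrt{\sum_im_i}$. Therefore
\[
y(v)>f\Big(\sum_im_i\Big)-2>\sum_if(m_i)\ge\sum_iy(c_i).
\]

(2) This is clear if $\ell$ is the root. Otherwise put $m=kx(\ell)$. Then $y(\ell)>m-2\sqrt m-2\ge m/2-4$.

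(3) Fix a non-root node and consider $\psi=|f_u-y(u)-1|$. Before the node is created $\psi=1$. A change of $x(u)$ by $z$ raises $\psi$ by at most $k|z|$. An update can be carried out in unit changes, lowering $y(u)$ while $y(u)>f_u$ and raising it while $y(u)\le f_u-2$. Each unit change lowers $\psi$ by $1$. Since $\psi\ge0$, summing over the nodes proves the claim.
\end{proof}

By part (1) we can place $k$ labelled tokens on the plan so that exactly $y(u)$ lie in the subtree of $u$. When the counts change from $y$ to $y'$, the tokens can be rearranged with $\sum_u|y(u)-y'(u)|$ edge crossings, by sending the net difference across each edge. We always rearrange them in this way.

\begin{definition}\label{learner}
\textbf{The Parallel Learner $\mathcal P_k$.}

The learner keeps a plan, and for each node $u$ a visited vertex $\pi(u)$ of $\T$. Initially the plan is one node, of score $0$, mapped to the root. Each agent owns a token. Its target is $\pi(u)$, where $u$ is the node holding the token.

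A leaf $\ell$ is \emph{blocked} if $\pi(\ell)$ has an open edge. It is \emph{live} if $\T_{\pi(\ell)}$ contains an open edge, and \emph{dead} otherwise. Each step proceeds as follows.
\begin{enumerate}
\item The agents choose in turn. An agent takes an open edge at its position if there is one that no earlier agent has chosen. Otherwise it moves one edge towards its target, or stays if it is there. The moves are then made. The step is \emph{slow} if fewer than $k/80$ agents moved.
\item If no open edge remains, all agents walk to the root and stop.
\item If the step was slow, reward the leaves that are now blocked.
\item After every $\beta$-th reward, prune dead leaves of mass at most $1/k$, one at a time, until there are none. Then extend the plan. A dead or blocked leaf gets one child, with the same image under $\pi$. Any other leaf $\ell$ gets one child for each child $z$ of $\pi(\ell)$ such that $\T_z$ contains an open edge, and that child has image $z$.
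\item Update the counts and rearrange the tokens.
\end{enumerate}
\end{definition}

\begin{lemma}\label{sound}
\textbf{The Learner is Well Defined.}

If a vertex $z$ has an open edge, then $\T_z$ contains an agent. The subtrees $\T_{\pi(\ell)}$ of distinct leaves are disjoint, and together they contain all open edges. All operations in Definition \ref{learner} are permitted.
\end{lemma}

\begin{proof}
There is an agent in $\T_z$ when $z$ is first visited. An agent leaves $\T_z$ only from $z$, and only when all open edges at $z$ have been chosen. This proves the first claim.

The second claim holds initially. New open edges appear only below old ones, pruning removes only dead leaves, and the extension rule preserves the claim. So there is a live leaf whenever item (4) is reached, and a pruned leaf is never the only one.

A live leaf that is not blocked gets at least one child. After an extension there are at most $k$ live leaves, because their subtrees are disjoint and each contains an agent. There are fewer than $k$ dead leaves, because each had mass above $1/k$ just before the extension.
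\end{proof}

\section{Comparisons of Exploring Strategies}\label{comparison}

We first compare $\mathcal P_k$ with the best schedule for a known tree. The link between the agents and the plan is the following observation.

\begin{lemma}\label{blocked}
\textbf{Little Mass is Blocked in a Slow Step.}

Every set $U$ rewarded by $\mathcal P_k$ has $x(U)\le1/8$.
\end{lemma}

\begin{proof}
Let $\mu<k/80$ agents move in the step. Let $\ell\in U$ and $v=\pi(\ell)$. Since $v$ still has an open edge after the step, no agent stayed at $v$. An agent that stays is at its target. So all agents with tokens on $\ell$ moved, and $\sum_{\ell\in U}y(\ell)\le\mu$.

By Lemma \ref{sound}, $\T_v$ contained an agent before the step. Every target is the image of a leaf or an ancestor of one, so the only possible target in $\T_v$ is $v$. That agent therefore moved. The subtrees are disjoint, so $|U|\le\mu$. Lemma \ref{rounding}(2) now gives $kx(U)\le2\mu+8\mu\le k/8$.
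\end{proof}

\begin{theorem}\label{upper}
\textbf{Time Taken by the Parallel Learner.}

The learner $\mathcal P_k$ explores every tree with $n$ vertices and depth $D$ in at most
\[
160\,\frac nk+2100\,D\,\lceil\ln2k\rceil^{3/2}
\]
steps. In particular $\rho(k)=O(\log^{3/2}k)$.
\end{theorem}

\begin{proof}
All estimates below hold for every finite initial part of the run, so they also prove termination.

\emph{There are at most $2D$ extensions.} Call $\beta$ consecutive rewards, with the pruning and extension that follow them, a phase. By Lemmas \ref{costs} and \ref{blocked}, a phase raises $\Phi$ by at most $\beta/4+L=\beta/2$.

After $t$ phases take a live leaf. Each of its $t$ proper ancestors was a live leaf when it was extended. At most $D$ of these extensions moved the image down in $\T$. In each of the others the ancestor was blocked at the end of its phase. It was then blocked throughout the phase, and received all $\beta$ rewards. Scores are inherited and never decrease, so
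\[
\beta(t-D)\le\Phi\le\beta t/2 .
\]
Hence $t\le2D$.

\emph{The targets move little.} There are at most $\beta(2D+1)\le12LD$ rewards, and at most $4kD$ nodes are created. Pruning costs at most $2/k$ per node. By Lemma \ref{costs} the total cost is at most
\[
12DL^{3/2}+8DL^{3/2}+8D\le23DL^{3/2}.
\]
The map $\pi$ does not increase distances. By Lemma \ref{rounding}(3), the total distance $M$ travelled by the targets satisfies
\[
M\le23kDL^{3/2}+4kD\le25kDL^{3/2}.
\]

\emph{The agents move little.} Consider the sum of the distances from the agents to their targets, initially zero. Each of the at most $n-1$ moves along an open edge raises it by $1$. Changes of target raise it by at most $M$ in total. Every other move lowers it by $1$. So there are at most $2n+M$ moves before the final return.

At most $80(2n+M)/k\le160n/k+2000DL^{3/2}$ of these steps are not slow. Every slow step, except possibly the last step, brings a reward, so at most $12LD+1$ are slow. The return takes at most $D$ steps. Adding up gives the stated time, and \eqref{opt} gives the ratio.
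\end{proof}

The exponent $3/2$ arises from $O(L)$ rewards per unit of depth, each costing $\sqrt L$. We now show that no deterministic strategy has a smaller exponent.

The adversary keeps about $\sqrt k$ paths growing and holds up those favoured by many of a collection of coins. Holding up a path costs vertices in proportion to the number of agents present. The coins are tossed often enough that an agent can rarely be present. The path that survives is selected afterwards by the same coins, and it turns out to have been held up almost always.

\begin{lemma}\label{nested}
\textbf{Sharing Time between Scales.}

Consider $J$ nested partitions of a finite set, with partition $j$ refining partition $j+1$. Let $A_1,\dots,A_J$ be disjoint subsets. For a uniformly random point, let $a_j$ be the density of $A_j$ in the class of partition $j$ containing that point. Then
\[
\Pr\Big(\sum_ja_j\ge2z\Big)\le2e^{-z}\qquad(z\ge0).
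\]
\end{lemma}

\begin{proof}
This is a classical moment estimate for sums of conditional expectations. Put
\[
I_m=\sum_{j_1\ge\dots\ge j_m}\Ex[a_{j_1}\cdots a_{j_m}],\qquad I_0=1 .
\]
The first $m-1$ factors are constant on the classes of partition $j_m$. So the last factor can be replaced by the indicator of $A_{j_m}$. These indicators sum to at most one, whence $I_m\le I_{m-1}\le1$. Thus $\Ex(\sum_ja_j)^m\le m!\,I_m\le m!$ and $\Ex\exp(\frac12\sum_ja_j)\le2$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{lower}
\textbf{The Loss that No Deterministic Learner Avoids.}

There is an absolute constant $c_0>0$ such that, for all sufficiently large $k$,
\[
\rho(k)\ge c_0\Big(\frac{\log k}{\log\log k}\Big)^{3/2}.
\]
\end{theorem}

\begin{proof}
Fix a deterministic strategy. Put $J=\lfloor\frac12\log_2k\rfloor$ and $\Lambda=\lceil2\ln J\rceil$. Let $N$ be the largest odd integer not exceeding $J/(512\Lambda)$, and put
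\[
B=2N,\qquad \theta=\frac{J}{8\sqrt N},\qquad G=\Big\lfloor\frac{N\theta}{8\Lambda}\Big\rfloor .
\]
Then $G=\Theta((\log k/\log\log k)^{3/2})$, and
\begin{equation}\label{par}
\frac{\theta^2}{8J}\ge\Lambda,\qquad e^{-\Lambda}\le\frac1G,\qquad \frac{4G\Lambda}{N}\le\frac\theta2 .
\end{equation}

We build a random tree while running the strategy. The number of children of each vertex is fixed no later than its first visit. So for every outcome, the strategy behaves on the finished tree exactly as in the construction. Call a vertex \emph{fresh} if it is unvisited and its children have not been fixed.

\medskip
\emph{Step 1: the construction.} Divide time into \emph{slots} of $G^2$ steps. A \emph{block of level $j$} lasts $B^j$ slots. It starts at a fresh vertex $v$, builds part of $\T_v$, and ends with a fresh vertex called its exit.

A block of level $0$ is called a \emph{cell}. It is of one of two kinds.
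\begin{itemize}
\item A \emph{free} cell attaches a path of length $G^2$ to $v$. The end of the path is the exit. It cannot be reached within the slot, since $v$ was unvisited.
\item A \emph{held} cell attaches a path of length $G$ to $v$ and waits $G$ steps. The end $u$ of the path is still fresh. The following is then done $G-1$ times. Let $q$ be the number of agents now in $\T_v$. Give $u$ exactly $qG+1$ children and wait $G$ steps, declaring each child a leaf when it is visited. Agents outside $\T_v$ are too far away to reach these children, so some child remains unvisited. Make it the new $u$, and make the others leaves. The last $u$ is the exit.
\end{itemize}
The exit lies at distance $G^2$ below $v$ in the first case and $2G-1$ in the second. Both distances are at least $G$.

A block of level $j\ge1$ gives $v$ two children, the \emph{heads} of its two \emph{branches}. Its duration is divided into $B$ \emph{epochs} of $B^{j-1}$ slots. In each epoch, each branch runs one block of level $j-1$. The first starts at the head, and each later one starts at the exit of the previous one.

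At the start of each of its last $N$ epochs, the block tosses an independent fair coin to \emph{favour} one of its branches. Coins due at the same time are tossed in decreasing order of level. The branch favoured more often \emph{wins}. Its last exit is the exit of the block, and the last exit of the other branch becomes a leaf.

Give the root of $\T$ one child. Starting there, run $G$ blocks of level $J$ in succession, each from the exit of the previous one. This takes
\[
H=G\cdot B^J\cdot G^2
\]
steps. Make the final exit a leaf. It is unvisited at time $H$, so the strategy takes more than $H$ steps.

It remains to say which cells are held. There are $2^J$ cells in each slot. Each lies in one branch of one block of every level $j=1,\dots,J$. Put $\xi_j=0$ if the current epoch of that block has no coin. Otherwise put $\xi_j=1$ if the cell's branch is favoured, and $\xi_j=-1$ if not. The cell is held exactly when $\sum_j\xi_j\ge\theta$.

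\medskip
\emph{Step 2: the tree is shallow.} In each slot exactly one cell lies in the winning branch at every level. The path to the final exit passes through these winning cells.

Choose a slot uniformly at random. Its epoch numbers at the $J$ levels are independent and uniform, and different blocks have independent coins. So the variables $\xi_j$ of the winning cell are independent. The correlation between one of $N$ fair signs and their majority is
\[
2^{-(N-1)}\binom{N-1}{(N-1)/2}\ge\frac1{2\sqrt N}.
\]
Half the epochs have a coin, so $\Ex\sum_j\xi_j\ge J/(4\sqrt N)=2\theta$. By Hoeffding's inequality and \eqref{par}, the winning cell is free with probability at most $e^{-\theta^2/(2J)}\le1/G$.

There are $H/G^2$ slots, and the path contains at most that many heads. The expected depth of the final exit is therefore at most
\[
1+\frac H{G^2}\Big(1+2G+\frac{G^2}G\Big)\le\frac{5H}G .
\]
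Let $d_j$ be the greatest possible depth of a block of level $j$, measured from its start. Then $d_0\le G^2$ and $d_j\le1+Bd_{j-1}$, so $d_J\le2B^JG^2=2H/G$. Every block of level $J$ starts on the path to the final exit. Hence
\begin{equation}\label{depth}
\Ex D\le7H/G .
\end{equation}

\medskip
\emph{Step 3: an agent is rarely in a held cell.} Fix an agent. Call it \emph{present} in a slot if at some time in that slot it lies in $\T_v$, where $v$ is the start of a held cell of that slot. We show that in a uniformly random slot it is present with probability at most $3/G$.

First fix the slot. Let $e_j$ be the starting time of the epoch of level $j$ containing it, so that $e_J\le\dots\le e_1$. The heads of the current branches of level $j$ have disjoint subtrees. If this epoch has coins and the agent lies in one of these subtrees at time $e_j$, put $Z_j=1$ or $-1$ according as that branch is favoured or not. Otherwise put $Z_j=0$.

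The agent's position at time $e_j$ is determined before these coins are tossed. So $Z_J,\dots,Z_1$ are martingale differences, and Azuma's inequality gives
\begin{equation}\label{azuma}
\Pr\Big(\sum_jZ_j\ge\theta/2\Big)\le e^{-\theta^2/(8J)}\le1/G .
\end{equation}

The agent may change branches after a toss, but this takes time. The \emph{stem} of a current branch of level $j$ is the path from its head to the start of its current block of level $j-1$. In an epoch with coins, the stem passes through at least $NB^{j-1}$ cells, so it has length at least $NB^{j-1}G$. At any time, stems of different levels share no edge. Indeed, stems of level below $j$ lie under the starts of the current blocks of level $j-1$, and stems of level $j$ have no edge there.

Let $A_j$ be the set of steps in which the agent crosses an edge of a current stem of level $j$. These sets are disjoint. Let $a_j$ be the density of $A_j$ in the epoch of level $j$ containing our slot. Lemma \ref{nested} shows that, for every outcome of the coins and a uniformly random slot,
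\begin{equation}\label{travel}
\Pr\Big(\sum_ja_j\ge2\Lambda\Big)\le2/G .
\end{equation}

Suppose the agent is present in a held cell with variables $\xi_j$. If $\xi_j\ne Z_j$, then the epoch has coins and at time $e_j$ the agent was outside the subtree of the cell's branch of level $j$. It has therefore crossed the whole stem of that branch during the epoch. The epoch has $B^{j-1}G^2$ steps, so $a_j\ge N/G$. Consequently
\[
\theta\le\sum_j\xi_j\le\sum_jZ_j+\frac{2G}N\sum_ja_j .
\]
By \eqref{par}, one of the events in \eqref{azuma} and \eqref{travel} must occur. This proves the bound $3/G$.

\medskip
\emph{Step 4: the tree is small.} Apart from the terms $qG$, a cell creates at most $G^2$ vertices. There are at most twice as many heads as cells. These account for at most $3\cdot2^JH$ vertices.

The cells of a slot have disjoint subtrees. So an agent contributes at most $G^2$ to the terms $qG$ in a slot, and it contributes only if it is present. By Step 3, for large $k$,
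\[
\Ex n\le2+3\sqrt k\,H+3kH/G\le4kH/G .
\]
With \eqref{opt} and \eqref{depth} this gives $\Ex\OPT(\T)\le29H/G$. Some outcome is therefore a tree with $\OPT(\T)\le29H/G$ on which the strategy takes more than $H$ steps. Hence $\rho(k)\ge G/29$.
\end{proof}

\section{Parallel Exploration and Evolution}\label{evo}

We return to the question of which strategy prevails. As in \cite{mg}, the payoff is a difference of utilities. Here the utility charges for time and also for the upkeep of every agent.

\begin{definition}\label{payoff}
\textbf{Payoff between Exploring Strategies.}

An environment is a probability distribution on a finite set of trees. Fix an upkeep $\kappa>0$. A strategy $S$ with $k(S)\ge1$ agents and expected exploration time $\tau(S)$ has expense
\[
W(S)=(1+\kappa\,k(S))\,\tau(S).
\]
The payoff of $S$ against $S'$ is $E(S,S')=W(S')-W(S)$.
\end{definition}

Recall \cite{msp} that $S$ is an \emph{evolutionarily stable strategy} (ESS) if, for every available $S'\ne S$, either $E(S,S)>E(S',S)$, or equality holds and $E(S,S')>E(S',S')$.

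\begin{theorem}\label{ess}
\textbf{Stability of Blind Parallelism.}

Suppose that $\kappa k\le1$ and that every tree in the environment has $n\ge kD\lceil\ln2k\rceil^{3/2}$. Call a strategy \emph{small} if it has at most $k/5000$ agents. Small strategies may know the tree in advance. Then $\mathcal P_k$ is an ESS against any set of small strategies, and no small strategy is an ESS in any set containing $\mathcal P_k$.
\end{theorem}

\begin{proof}
Let $\bar n$ be the expected number of vertices. Theorem \ref{upper} gives $W(\mathcal P_k)\le2\cdot2260\,\bar n/k$. A small strategy $S$ must cross every edge twice, so $W(S)\ge5000\,\bar n/k$. Hence
\[
E(S,\mathcal P_k)<0=E(\mathcal P_k,\mathcal P_k)\qquad\text{and}\qquad E(\mathcal P_k,S)>0=E(S,S). \qedhere
\]
\end{proof}

By \eqref{opt}, even a designer obtains a speedup of order $k$ only when $n/D$ is at least of order $k$. The blind learner obtains it once $n/D$ is of order $k\log^{3/2}k$. The bound of \cite{cm} guarantees it when $n/D$ is of order $k^2$.

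\section{Summary}\label{summary}

We have shown that the deterministic competitive ratio of collective tree exploration is $(\log k)^{3/2+o(1)}$. On every tree, $k$ agents that move locally and have no map come within this factor of the best designed schedule, and no deterministic strategy improves the exponent.

Three questions remain. Our two bounds differ by a factor $(\log\log k)^{3/2}$. The lower bound adapts the tree to the positions of the agents, so it does not cover randomised strategies. Finally, our learner uses complete communication, and we do not know whether agents that communicate only locally can do as well.

\end{document}
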